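\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Par}{\mathcal{S}^*}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\IDS}{\mathrm{IDS}}
\newcommand{\IB}{\mathrm{IB}}

\title{Short Information-Theoretic Proofs for Multi-Objective Bandits:\\ Pareto Certificates \& Gap-Based Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Bayesian regret bounds of Elahi, Kocaoglu and Ghasemi for multi-objective bandits and ask how much of their proof needs to be multi-objective. For Pareto Thompson Sampling they prove gap regret $O(\sqrt{KMT\,\IB_T})$, where $K$ is the number of actions, $M$ bounds the size of the Pareto set, and $\IB_T$ is the information gathered about the model in $T$ rounds. We observe that the Pareto gap is at most a signed sum of four centered scalar means. The theorem then follows, with a better constant, from the usual single-objective decoupling inequality, which we prove in a few lines. The four terms are selected by a finite certificate, so the same proof gives $O(\sqrt T)$ regret for every prior on bounded rewards without any estimate of $\IB_T$. We also give short proofs of the companion results on Information-Directed Sampling, Pareto-violation regret, and consistent recovery of the Pareto set.
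\end{abstract}

\section{Introduction}

A treatment is judged by both its benefit and its side effects, and a recommendation by both its relevance and its diversity. In a bandit model of such choices each action returns a reward vector. There is usually no best action, and the learner aims instead at the Pareto set, the actions that no other action dominates.

\citet{drugan2013} introduced Pareto regret for this setting, and \citet{yahyaa2015} studied a Pareto version of Thompson Sampling (TS). Later work relates Pareto regret to single-objective regret \citep{xu2023,guan2026} and analyzes TS in linear models \citep{park2025}. The closest work is \citet{elahi2026}, abbreviated EKG below. They extend the information-theoretic analysis of TS and Information-Directed Sampling (IDS) of \citet{russo2014,russo2016} to two losses, the indicator of playing a dominated action and the Pareto gap. This gives four regret theorems, their Theorems 2--5. We take Theorem 4, the gap bound for Pareto TS, as the main one, and we reprove all four at full strength. We know of no proofs of these theorems other than theirs.

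EKG prove the main theorem through three lemmas. They bound the gap by total-variation distances between two posterior draws, enlarge one distance to a sum over the Pareto set, exchange the draws, and convert the resulting weighted sum of pairwise distances into information gain. To obtain a rate in $T$, they then estimate the information about the parameter separately for each model. We start from the same two order comparisons as they do, but keep their signs and center them at the posterior mean. What remains is a single-objective estimate. Our contributions are the following.

\begin{itemize}
\item We prove the main theorem from one scalar lemma, with information ratio $8L^2KM$ in place of $32L^2KM$ for rewards of range $L$. The proof also works for a finite information target, which makes model-specific information estimates unnecessary for TS with bounded rewards. One more use of the lemma gives the IDS bound without its factor $M$.
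\item We derive both Pareto-violation theorems, with their original constants, from a single one-step estimate.
\item We prove that Pareto TS recovers the Pareto set in the limit, with no assumption on the growth of information.
\end{itemize}

The regret proofs use only Pinsker's inequality, Cauchy--Schwarz, and basic properties of mutual information. We do not revisit the generic separability theorem of EKG, their lower bound, their model-specific information estimates and Gaussian extension, or their rates for set recovery.

\section{Problem Setup and Preliminaries}

The action set $\A$ has $K$ elements, and a parameter $\theta$ is drawn from a known prior. Given $\theta$, the arrays $(Y_{t,a})_{a\in\A}$ are i.i.d.\ over rounds, and $Y_{t,a}\in\mathbb R^d$ is integrable with mean $\mu_\theta(a)=(\mu_{\theta,j}(a))_{j\in[d]}$. In round $t$ the learner forms a distribution $\pi_t$ from the history $\Hist_t$ of past actions and observed rewards. It draws $A_t\sim\pi_t$ with fresh randomness and observes $Y_{t,A_t}$. We write $\PP_t,\E_t$ for conditioning on $\Hist_t$ and $p_t$ for the posterior. Logarithms are natural.

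Let $\succeq$ be the coordinatewise order. Action $b$ dominates $a$ if $\mu_\theta(b)\succeq\mu_\theta(a)$ and the two vectors differ. The undominated actions form the Pareto set $\Par=\Par(\theta)$. Since $\A$ is finite, each action outside $\Par$ is dominated by one inside it. Let $M\le K$ be an integer with $|\Par|\le M$ almost surely. The \emph{violation loss} of $a$ is $\mathbf 1\{a\notin\Par\}$, and its \emph{gap loss} is
\[
\Delta_\theta(a)=\max\{\epsilon\ge0:\ \mu_\theta(b)\succeq\mu_\theta(a)+(\epsilon,\dots,\epsilon)\text{ for some }b\in\A\}.
\]
For either loss, $r_t(a)$ denotes the posterior expected loss of $a$, and $r_t(\pi)=\sum_a\pi(a)r_t(a)$. The Bayesian regret is $R_T=\sum_{t\le T}\E\, r_t(\pi_t)$.

A \emph{target} $Z$ is a measurable function of $\theta$. Let $\bar P^a_t$ and $P^a_{t,Z}$ be the laws of $Y_{t,a}$ given $\Hist_t$ and given $(\Hist_t,Z)$, respectively. The information gain is $I^Z_t(a)=\E_t\,\mathrm{KL}(P^a_{t,Z}\|\bar P^a_t)$, and $I_t^Z(\pi)=\sum_a\pi(a)I^Z_t(a)$, with $0\cdot\infty=0$. Pinsker's inequality $2\,\TV^2\le\mathrm{KL}$ gives
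\begin{equation}\label{pinsker}
\E_t V_t(a)^2\le \tfrac12 I^Z_t(a),\qquad\text{where } V_t(a)=\TV(P^a_{t,Z},\bar P^a_t).
\end{equation}
Given $\Hist_t$, the action $A_t$ is independent of $\theta$ and of the current rewards. The chain rule for mutual information therefore gives
\begin{equation}\label{chain}
\sum_{t\le T}\E\, I^Z_t(\pi_t)=I(Z;\Hist_{T+1}).
\end{equation}
The right side is at most the entropy $H(Z)$ when $Z$ is finite-valued. When $Z=\theta$ it is denoted $\IB_T$. Since $R_T^2\le T\sum_t\E\, r_t(\pi_t)^2$ by Cauchy--Schwarz, we get the standard implication of \citet{russo2016}: for any constant $\Psi>0$,
\begin{equation}\label{ratio}
r_t(\pi_t)^2\le\Psi\, I^Z_t(\pi_t)\ \text{ for all }t\le T
\quad\Longrightarrow\quad R_T\le\sqrt{\Psi\,T\,I(Z;\Hist_{T+1})}.
\end{equation}

\emph{Pareto TS} draws $\theta_t\sim p_t$ and plays uniformly from $\Par(\theta_t)$. As EKG note, its action law satisfies
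\begin{equation}\label{cover}
\pi_t^{\TS}(a)=\E_t\frac{\mathbf 1\{a\in\Par\}}{|\Par|}\ \ge\ \frac{\PP_t(a\in\Par)}{M}.
\end{equation}
\emph{IDS} with target $Z$ plays a measurably chosen minimizer $\pi_t^{\IDS}$ of the information ratio $\psi_t(\pi)=r_t(\pi)^2/I^Z_t(\pi)$. Here $0/0=0$, $x/\infty=0$, and $x/0=\infty$ for $x>0$. The opening assertions of EKG's Theorems 3 and 5, which turn a ratio bound $\Psi$ into a regret bound, follow from \eqref{ratio} with $Z=\Par$ and $Z=\theta$.

\section{Bounding Pareto-Violation Regret}

In this section the loss is the violation loss and the target is $Z=\Par$. Let $S,S'$ be independent posterior draws of the Pareto set, and put $G_t=\PP_t(S\ne S')$. When $G_t>0$, the separation coefficient of EKG is
\[
\kappa_t=\frac1{KG_t}\sum_{a\in\A}\E_t\,\TV(P^a_{t,S},P^a_{t,S'})^2 .
\]

\begin{assumption}[Separation]\label{sep}
For some $c>0$ and $\beta\ge0$, we have $\kappa_t\ge ct^{-\beta}$ whenever $t\le T$ and $G_t>0$.
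\end{assumption}

This is their decaying separation. Their uniform separation is the case $\beta=0$, $c=\kappa$. For $\varepsilon\in[0,1]$, write $\pi_t^\varepsilon=(1-\varepsilon)\pi_t^{\TS}+\varepsilon\,\mathrm{Unif}(\A)$.

\begin{theorem}[EKG, Theorems 2 and 3]\label{violation}
Under Assumption~\ref{sep}:
\begin{itemize}
\item TS with uniform exploration, which plays $\pi_t^\varepsilon$ with $\varepsilon=t^{-1/2}$, has $R_T\le2\sqrt T+\frac2c H(\Par)\,T^{\beta+1/2}$.
\item IDS has $\psi_t(\pi_t^{\IDS})\le\frac8c t^\beta$ and $R_T\le\sqrt{\frac8c H(\Par)\,T^{\beta+1}}$.
\end{itemize}
\end{theorem}

Both parts come from one estimate of the loss and information gain of $\pi_t^\varepsilon$. For IDS we use it at $\varepsilon=G_t$, so no separate comparison actions have to be constructed. The proof is in Appendix~\ref{app:violation}.

\section{Bounding Gap-Based Pareto Regret}

We now use the gap loss. Until Proposition~\ref{recovery}, each reward coordinate lies in a fixed interval of length $L>0$. Fix a history, let $\bar\mu_j(a)=\E_t\,\mu_{\theta,j}(a)$, and define the centered means
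\[
e_{\theta,j}(a)=\mu_{\theta,j}(a)-\bar\mu_j(a).
\]
A centered mean has expectation zero at a fixed action and coordinate. Lemma~\ref{decouple} bounds the bias created by choosing them with knowledge of the target.

\begin{lemma}[Scalar decoupling]\label{decouple}
Under $\PP_t$, let $(U,J)$ be a random element of $\A\times[d]$ that is conditionally independent of $\theta$ given $Z$. This is no restriction when $Z=\theta$. If $q$ is the law of $U$, then
\[
\bigl|\E_t\,e_{\theta,J}(U)\bigr|\le L\sqrt{K I^Z_t(q)/2}.
\]
\end{lemma}

This is the estimate behind the $K/2$ information-ratio bound of \citet{russo2016}. Our proof uses the importance weighting of \citet[Lemma 1]{zhang2021}; see \citet{neu2022} for its connection to parameter information. Allowing a random coordinate $J$ costs nothing.

To apply the lemma to the nonlinear gap, we record two kinds of choices for each $\theta$, breaking ties by a fixed ordering. For each $a\in\A$, choose $b_\theta(a)\in\Par(\theta)$ with
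\begin{equation}\label{cert1}
\Delta_\theta(a)\le\mu_{\theta,j}(b_\theta(a))-\mu_{\theta,j}(a)\qquad\text{for every }j\in[d].
\end{equation}
Such an action exists: take one attaining the gap and, if it is dominated, replace it by a Pareto-optimal action dominating it. For each $a\in\Par(\theta)$ and $b\in\A$, choose a coordinate $j=j_\theta(a,b)$ with
\begin{equation}\label{cert2}
0\le\mu_{\theta,j}(a)-\mu_{\theta,j}(b).
\end{equation}
It exists because $b$ does not dominate $a$. Both comparisons occur in the proof of EKG's Lemma 3. We call $C(\theta)=(\Par(\theta),b_\theta,j_\theta)$ the \emph{Pareto certificate}. Almost surely it takes one of at most $2^KM^Kd^{KM}\le(2d)^{KM}$ values, so its entropy is at most $KM\log(2d)$.

\begin{theorem}[Main theorem; contains EKG, Theorem 4]\label{main}
For both $Z=\theta$ and $Z=C(\theta)$, we have $r_t(\pi^{\TS}_t)^2\le8L^2KM\,I^Z_t(\pi_t^{\TS})$. Hence, for every prior, Pareto TS satisfies
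\[
R_T\le L\sqrt{8KMT\,\min\{\IB_T,\ KM\log(2d)\}}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, adds \eqref{cert1} for the true parameter to \eqref{cert2} for the sampled one and applies Lemma~\ref{decouple} to each of the four terms. The first entry of the minimum gives the theorem of EKG with half their constant.

The second entry gives $O(\sqrt T)$ regret even when $\IB_T=\infty$, as happens for noiseless rewards with continuously distributed means. At fixed model size it improves their $O(\sqrt{T\log T})$ rate for categorical rewards. EKG show that averaging over parameters with a common Pareto set can change the Pareto order, and for this reason they use all of $\theta$ as the target. The certificate is enough because, once it is fixed, the right sides of \eqref{cert1} and \eqref{cert2} are linear in the means.

\begin{theorem}[Contains EKG, Theorem 5]\label{ids}
IDS with target $\theta$ has $\psi_t(\pi_t^{\IDS})\le L^2K/2$ and $R_T\le L\sqrt{KT\,\IB_T/2}$.
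\end{theorem}

EKG obtain the ratio $32L^2KM$ by comparing IDS with Pareto TS. We compare it with scalar TS on the first objective. That regret in one objective bounds Pareto regret is known; see \citet{xu2023} and the introduction of EKG.

Finally, we recover their conclusion that the posterior concentrates on the whole Pareto set. Write $p_t(s)=\PP_t(\Par=s)$ for $s\subseteq\A$.

\begin{proposition}[Pareto-set recovery]\label{recovery}
Suppose $\pi_t\ge\lambda\pi_t^{\TS}$ for all $t$ and a fixed $\lambda>0$. Rewards need not be bounded. Then $p_t(\Par)\to1$ almost surely, and $\PP(\Par(\theta_t)\ne\Par)\to0$ for posterior draws $\theta_t\sim p_t$.
\end{proposition}

This is the consistency statement of EKG's Proposition 4 without the hypothesis $\IB_T=o(T)$. The proof begins with the martingale argument of \citet{kalkanli2020} for scalar TS. The proposition covers Pareto TS and each mixture $\lambda\pi_t^{\TS}+(1-\lambda)\pi_t^{\IDS}$ with $0<\lambda\le1$. For bounded rewards such a mixture also has $R_T\le L\sqrt{8KMT\,\IB_T}$. Indeed, $r_t(\pi)^2$ is convex in $\pi$ and $I_t^\theta(\pi)$ is linear, so the ratio bound $8L^2KM$ survives mixing.

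\section{Conclusion}

The gap bound for Pareto TS needs only the order comparisons \eqref{cert1} and \eqref{cert2}, the sampling bound \eqref{cover}, and single-objective decoupling. Seen this way, the information relevant to gap regret is carried by a finite certificate whose size does not depend on the horizon or on the family of reward distributions. We have not tried to minimize this certificate, and a smaller one would improve the dependence on $K$ and $M$ in the prior-free bound.

\appendix
\section{Technical appendices}

The main theorem is proved in Appendices~\ref{app:decouple} and~\ref{app:main}, which do not use the other subsections.

\subsection{Proof of Theorem~\ref{violation}}\label{app:violation}

\begin{proof}
As in EKG's Lemma 2, the triangle inequality through $\bar P_t^a$ and \eqref{pinsker} give
\[
\E_t\,\TV(P^a_{t,S},P^a_{t,S'})^2\le4\,\E_tV_t(a)^2\le2I_t^Z(a).
\]
Also $r_t(\pi_t^{\TS})\le G_t$, because TS can play a dominated action only if its sampled set is wrong. With Assumption~\ref{sep}, these facts show that for every $\varepsilon\in[0,1]$,
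\[
r_t(\pi_t^\varepsilon)\le\varepsilon+G_t,\qquad \varepsilon G_t\le\frac{2t^\beta}{c}\,I^Z_t(\pi_t^\varepsilon).
\]
Taking $\varepsilon=t^{-1/2}$ gives $r_t(\pi_t^\varepsilon)\le t^{-1/2}+\frac2cT^{\beta+1/2}I_t^Z(\pi_t^\varepsilon)$. Sum over $t$ and use \eqref{chain} to get the first claim. Taking $\varepsilon=G_t$ gives $r_t(\pi_t^\varepsilon)^2\le4G_t^2\le\frac8ct^\beta I_t^Z(\pi_t^\varepsilon)$. The ratio of IDS is no larger than that of this distribution, and \eqref{ratio} with $\Psi=8T^\beta/c$ gives the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{decouple}}\label{app:decouple}

\begin{proof}
For fixed $a$ and $j$, the quantity $\E_t[e_{\theta,j}(a)\mid Z]$ is the difference between the $j$th coordinate means of $P^a_{t,Z}$ and $\bar P^a_t$. Its absolute value is therefore at most $LV_t(a)$. By hypothesis, further conditioning on $(U,J)$ does not change it, so $|\E_t\,e_{\theta,J}(U)|\le L\,\E_tV_t(U)$. By Cauchy--Schwarz and \eqref{pinsker},
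\[
\bigl(\E_tV_t(U)\bigr)^2\le\E_t\Bigl[\frac1{q(U)}\Bigr]\,\E_t\bigl[q(U)V_t(U)^2\bigr]
\le K\sum_{a\in\A}q(a)\,\E_tV_t(a)^2\le\frac K2 I_t^Z(q).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{app:main}

\begin{proof}
Fix a history and write $\pi=\pi_t^{\TS}$. Let $\theta'\sim p_t$ be independent of $\theta$, and draw $A$ uniformly from $\Par(\theta')$ using an independent seed $\xi$. Put $B=b_\theta(A)$ and $J=j_{\theta'}(A,B)$. Add \eqref{cert1} for $\theta$ to \eqref{cert2} for $\theta'$, both at coordinate $J$. The centering terms cancel, so
\begin{equation}\label{four}
\Delta_\theta(A)\le e_{\theta,J}(B)-e_{\theta',J}(B)+e_{\theta',J}(A)-e_{\theta,J}(A).
\end{equation}
The action $A$ has law $\pi$ and is independent of $\theta$, so the left side has mean $r_t(\pi)$. Since $B\in\Par(\theta)$, its law $q$ satisfies $q\le M\pi$ by \eqref{cover}, and hence $I^Z_t(q)\le MI_t^Z(\pi)$.

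Take $Z=\theta$. Both $\theta$ and $\theta'$ have law $p_t$, so Lemma~\ref{decouple} applies to each term of \eqref{four} and gives
\[
r_t(\pi)\le(2\sqrt M+2)\,L\sqrt{KI^Z_t(\pi)/2}\le L\sqrt{8KM\,I^Z_t(\pi)}.
\]
By \eqref{ratio}, $R_T\le L\sqrt{8KMT\,\IB_T}$, which proves the theorem of EKG.

Now take $Z=C(\theta)$. The triple $(A,B,J)$ is a function of the independent variables $C(\theta)$, $C(\theta')$ and $\xi$. It is thus conditionally independent of $\theta$ given $C(\theta)$, and of $\theta'$ given $C(\theta')$. Lemma~\ref{decouple} again applies to all four terms, and the same display holds. Conclude with \eqref{ratio} and $I(Z;\Hist_{T+1})\le H(Z)\le KM\log(2d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{ids}}

\begin{proof}
Let $U$ be the first maximizer of $\mu_{\theta,1}$, and let $q$ be its posterior law. By \eqref{cert1}, $\Delta_\theta(a)\le\mu_{\theta,1}(U)-\mu_{\theta,1}(a)$ for every $a$. Lemma~\ref{decouple} then gives
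\[
r_t(q)\le\E_t\,\mu_{\theta,1}(U)-\sum_aq(a)\bar\mu_1(a)=\E_t\,e_{\theta,1}(U)\le L\sqrt{KI^\theta_t(q)/2}.
\]
Hence $\psi_t(\pi_t^{\IDS})\le\psi_t(q)\le L^2K/2$, and \eqref{ratio} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{recovery}}

Let $\mathcal F$ be the $\sigma$-field generated by the entire history. We use two standard facts \citep[Theorems 4.6.8 and 4.5.5]{durrett2019}. L\'evy's theorem says that $\PP_t(E)\to\PP(E\mid\mathcal F)$ almost surely for every event $E$. The conditional Borel--Cantelli lemma says that, almost surely on $\{\sum_t\pi_t(a)=\infty\}$, action $a$ is played infinitely often.

\begin{proof}
Let $Q(a)=\PP(a\in\Par\mid\mathcal F)$. Since $\PP(a\in\Par,\,Q(a)=0)=\E[Q(a)\mathbf 1\{Q(a)=0\}]=0$, almost surely every $a\in\Par$ has $Q(a)>0$. For such $a$, L\'evy's theorem and \eqref{cover} give $\liminf_t\pi_t(a)\ge\lambda Q(a)/M>0$. Hence $\Par$ is almost surely contained in the set $\mathcal I$ of actions played infinitely often.

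Given $\theta$, the successive rewards observed from one action form an initial segment of an i.i.d.\ sequence, since each decision to play it uses only the past and fresh randomness. By the strong law, the empirical mean of each $a\in\mathcal I$ converges to $\mu_\theta(a)$. Every action outside $\Par$ is dominated by one in $\Par\subseteq\mathcal I$, so $\Par$ is exactly the set of actions undominated within $\mathcal I$. Thus $\Par$ agrees almost surely with an $\mathcal F$-measurable set.

L\'evy's theorem now gives $p_t(s)\to\mathbf 1\{\Par=s\}$ for each of the finitely many $s\subseteq\A$, so $p_t(\Par)\to1$ almost surely. Finally, $\PP(\Par(\theta_t)\ne\Par)=1-\E\,p_t(\Par)\to0$ by bounded convergence.
\end{proof}

\end{document}
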